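# The Geometrically Decaying Step Size by Direct Substitution: A Shorter Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kim's theorem that subgradient descent with a geometrically decaying step size converges linearly for a locally Lipschitz function with a positive inverse condition number. Existing proofs bound the next squared distance by a non-monotone quadratic, which they then maximize or factor. We remove this step by first applying the induction hypothesis to the step length. The hypotheses and the rate are unchanged. Kim's second theorem, on an inexact initial distance, also reduces to one line of computation.

## 1. Introduction

Subgradient descent seeks a point $x^*$ in the set $\mathcal X^*\subseteq\mathbb R^n$ of minimizers of a possibly non-smooth function $f$. For convex $f$, Goffin [3] and Shor [9] obtained linear convergence from step lengths in geometric progression, and Polyak [7] obtained it from steps that use the optimal value. Davis et al. [2] extended both rules to sharp weakly convex functions. Kim [4] showed that the geometric rule needs only a uniformly acute angle between the negative subgradients and the directions to the minimizers. Recent extensions treat relative weak convexity [8] and optimization on the sphere [10].

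The existing arguments meet a common obstacle. Let $d_t$ be the distance from the current iterate to $x^*$, let $D_t$ be its claimed bound, and let $r$ be a lower bound on the cosine of the angle. A step of length $rD_t$ gives

$$
d_{t+1}^2\le d_t^2-2r^2D_td_t+r^2D_t^2 .
$$

The right side is not monotone in $d_t$ on $[0,D_t]$, so one cannot simply replace $d_t$ by $D_t$. The simplest remedy we know of is in [2, Theorem 5.1], whose authors attribute their strategy to Goffin. It maximizes the quadratic over the interval, uses convexity to reduce to the two endpoints, and checks each endpoint separately. Kim instead introduces the ratio $\alpha=D_t/d_t$ and factors a polynomial in $\alpha$. The proof of [8, Theorem 4.9] also works with the roots of a quadratic.

In this work, we avoid analyzing the quadratic. By the induction hypothesis, the step is at least $rd_t$ long, so its inner product with $x_t-x^*$ is at least $r^2d_t^2$. The resulting bound is affine and nondecreasing in $d_t^2$, and the induction closes by substitution.

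Both convergence theorems below are Kim's, and the ingredients are standard. Affine recursions for the squared distance are the usual tool under strong convexity [5, 6]. Completing the square, which we use for the second theorem, is the calculation behind Polyak's step. Reading the step length as an estimate of the remaining distance is explicit in [10]. Our contribution is to arrange these ingredients so that the exact rates follow with no maximization, case distinction, or factorization. We compare with the proofs printed in [2] and [4], and have not examined the original proofs in [3] and [9].

*Notation:* The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\operatorname{dist}(x;X)$ is the distance from $x$ to $X$. We write $\partial^\circ f(x)$ for the Clarke subdifferential [1]. Closed and open segments are written $[p,y]$ and $(p,y)$.

## 2. Assumption and the Set of Interest

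We work in the setting of [4]. Fix an initial point $x_0$ and an arbitrary minimizer $x^*\in\mathcal X^*$, and put

$$
S=\{x\in\mathbb R^n:\operatorname{dist}(x;\mathcal X^*)\le\operatorname{dist}(x_0;\mathcal X^*)\},\qquad d_0=\|x_0-x^*\|.
$$

**Assumption 1 (Positive Inverse Condition Number).** The function $f$ is Lipschitz near each point of $S$, and

$$
\bar\mu:=\inf_{p\in\mathcal X^*,\ x\in S\setminus\mathcal X^*}\ \inf_{u\in\partial^\circ f(x)\setminus\{0\}}\frac{\langle u,x-p\rangle}{\|u\|\,\|x-p\|}>0 .
$$

Every minimizer $x$ satisfies $0\in\partial^\circ f(x)$ [1, Proposition 2.3.2]. Hence, if $x\in S$ and $0\notin\partial^\circ f(x)$, then for every $0<r\le\bar\mu$,

$$
\langle g,x-x^*\rangle\ge r\,\|g\|\,\|x-x^*\|\qquad\text{for all } g\in\partial^\circ f(x). \tag{1}
$$

If such a point $x$ exists, the Cauchy–Schwarz inequality also gives $r\le1$.

Since (1) is available only on $S$, the iterates must stay there. The proofs in [4] use this without comment, and the next lemma justifies it.

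**Lemma 1.** *Let Assumption 1 hold. Let $x\in S\setminus\mathcal X^*$, $g\in\partial^\circ f(x)\setminus\{0\}$, and $x^+=x-hg/\|g\|$ with $0<h\le d_0$. If $\|x^+-x^*\|\le d_0$, then $x^+\in S$.*

*Proof.* If $x^*$ is a minimizer nearest to $x_0$, and in particular if the minimizer is unique, this is immediate from the definition of $S$. Appendix A covers the other choices of $x^*$. ∎

**Example 1 (A distance bound alone does not imply membership in $S$).** Take $f(x)=\max\{|x|-1,0\}$ on $\mathbb R$, with $x_0=2$ and $x^*=-1$. Then $\bar\mu=1$ and $S=[-2,2]$, while the ball of radius $d_0$ about $x^*$ is $[-4,2]$. The earlier inductions therefore also need a check like Lemma 1 to cover an arbitrary $x^*$. The lemma plays no part in computing the rate.

## 3. Geometrically Decaying Step Size Analysis

We now state the two algorithms of [4] and prove their rates. Throughout, $d_t=\|x_t-x^*\|$.

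> **Algorithm 1.** Choose $0<r\le\min\{\bar\mu,1/\sqrt2\}$. For $t=0,1,\dots$, stop if $0\in\partial^\circ f(x_t)$. Otherwise take any $g_t\in\partial^\circ f(x_t)$ and set
>
> $$x_{t+1}=x_t-\eta_tg_t,\qquad \eta_t=\frac{r(1-r^2)^{t/2}\,d_0}{\|g_t\|}.$$

**Theorem 1** (Kim [4]). *If Assumption 1 holds, then every iterate of Algorithm 1 satisfies*

$$
\|x_t-x^*\|\le(1-r^2)^{t/2}\,\|x_0-x^*\|.
$$

*Proof.* Put $D_t=(1-r^2)^{t/2}d_0$. Suppose that $x_t\in S$ and $d_t\le D_t$, as is true for $t=0$, and that a step is taken. Its length is $rD_t\ge rd_t$, so (1) gives $\langle\eta_tg_t,x_t-x^*\rangle\ge r^2d_t^2$. Expanding $\|x_t-x^*-\eta_tg_t\|^2$ and using $1-2r^2\ge0$, we obtain

$$
d_{t+1}^2\le(1-2r^2)\,d_t^2+r^2D_t^2\le(1-r^2)D_t^2=D_{t+1}^2 .
$$

Lemma 1 gives $x_{t+1}\in S$, and the induction continues. ∎

**Remark 1.** The inequality $\langle\eta_tg_t,x_t-x^*\rangle\ge r^2d_t^2$ has the form that strong convexity would normally supply. Here it comes from the angle condition and from the step being long enough. The restriction $r\le1/\sqrt2$ says exactly that the coefficient of $d_t^2$ is nonnegative.

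The second algorithm replaces $d_0$ by an estimate $R$ and allows every $r\le\bar\mu$.

> **Algorithm 2.** Choose $0<r\le\bar\mu$, $0<\beta\le1/2$, and $R$ with $\beta d_0\le R\le(1-\beta)d_0$. Iterate as in Algorithm 1, with
>
> $$\eta_t=\frac{r\rho^tR}{\|g_t\|},\qquad \rho=\sqrt{1+(\beta^2-2\beta)r^2}.$$

**Theorem 2** (Kim [4]). *If Assumption 1 holds, then every iterate of Algorithm 2 satisfies*

$$
\|x_t-x^*\|\le\bigl(1+(\beta^2-2\beta)r^2\bigr)^{t/2}\,\|x_0-x^*\|.
$$

*Proof.* Put $D_t=\rho^td_0$ and $R_t=\rho^tR$. Suppose again that $x_t\in S$ and $d_t\le D_t$, as is true for $t=0$, and that a step is taken. Since $d_t\in[0,D_t]$ and $R_t\in[\beta D_t,(1-\beta)D_t]$, we have $|d_t-R_t|\le(1-\beta)D_t$. The step has length $rR_t$, so (1) and $r\le1$ give

$$
\begin{aligned}
d_{t+1}^2&\le d_t^2-2r^2R_td_t+r^2R_t^2=(1-r^2)\,d_t^2+r^2(d_t-R_t)^2\\
&\le\bigl(1-r^2+r^2(1-\beta)^2\bigr)D_t^2=D_{t+1}^2 .
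\end{aligned}
$$

Lemma 1 gives $x_{t+1}\in S$, and the induction continues. ∎

**Remark 2.** The proof explains the constant in Theorem 2. The term $1-r^2$ is the contraction obtained when the current distance is known exactly. The term $r^2(1-\beta)^2$ is the cost of misjudging that distance by at most $(1-\beta)D_t$. The condition on $R$ says precisely that $R_t$ is this close to every point of $[0,D_t]$.

**Remark 3.** As in [4], the bounds concern the iterates that the algorithms produce. To conclude that a stopping point is a minimizer, Lemma 1 of [4] assumes $\langle u,x-x^*\rangle>0$ for all subgradients at points of $S\setminus\mathcal X^*$, which excludes $u=0$. Our proofs do not need this condition.

## 4. Conclusion

We have proved both linear convergence theorems of [4] with their original hypotheses and constants. In each proof, the induction hypothesis first compares the step length with the current distance. This yields a bound that is nondecreasing in the squared distance, and the rate follows by substitution. The endpoint analysis of [2] is no longer needed, and neither are the auxiliary ratios and polynomial factorizations of [4].

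## References

[1] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[2] D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette. Subgradient methods for sharp weakly convex functions. *Journal of Optimization Theory and Applications*, 179:962–982, 2018. Theorem numbering follows arXiv:1803.02461.

[3] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Mathematical Programming*, 13:329–347, 1977.

[4] J. Kim. Revisiting the geometrically decaying step size: Linear convergence for smooth or non-smooth functions. arXiv:2508.13569, 2025.

[5] A. Nedić and D. P. Bertsekas. Convergence rate of incremental subgradient algorithms. In *Stochastic Optimization: Algorithms and Applications*. Kluwer, 2001.

[6] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

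[7] B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9(3):14–29, 1969.

[8] M. Rahimi and M. Ahookhosh. Relative weak convexity and projected subgradient methods: Analysis and convergence. arXiv:2606.30138, 2026.

[9] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[10] P. Wang, N. Zarifis, and J. Diakonikolas. Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle. arXiv:2609.07723, 2026.

## Appendix A. Proof for Lemma 1 with an Arbitrary Minimizer

We show that several minimizers can occur only as an interval on the real line, and then check that case directly.

The set $\mathcal X^*$ is closed, because its closure lies in $S$, where $f$ is continuous. Since $S\setminus\mathcal X^*$ contains $x$, we have $\delta:=\operatorname{dist}(x_0;\mathcal X^*)>0$.

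We use Lebourg's mean value theorem [1, Theorem 2.3.7]: if $f$ is Lipschitz on an open set containing $[p,y]$, then $f(y)-f(p)=\langle u,y-p\rangle$ for some $z\in(p,y)$ and $u\in\partial^\circ f(z)$. By compactness, it applies to every segment in $S$. It has the following consequence.

> $(*)$ If $p\in\mathcal X^*$, $y\notin\mathcal X^*$, and $\|y-p\|\le\delta$, then some $z\in(p,y)$ lies in $S\setminus\mathcal X^*$ and has a subgradient $u$ with $\langle u,y-p\rangle>0$.

Indeed, $[p,y]\subseteq S$, and it suffices to apply the theorem to $[p',y]$, where $p'$ is the minimizer on $[p,y]$ closest to $y$.

*The set $\mathcal X^*$ is convex.* Otherwise, by closedness, there are distinct minimizers $p,q$ with no minimizer in $(p,q)$. Apply $(*)$ with $y\in(p,q)$ close to $p$. Since $z-q$ is a negative multiple of $y-p$, we get $\langle u,z-q\rangle<0$, contrary to Assumption 1.

*Its boundary is finite.* Let $p$ be a boundary point. Applying $(*)$ with $y\to p$ gives points $z_k\to p$ in $S\setminus\mathcal X^*$ with nonzero subgradients $u_k$. Let $v_p$ be a limit point of $u_k/\|u_k\|$. Assumption 1 gives

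$$
\langle v_p,p-q\rangle\ge\bar\mu\|p-q\|\qquad\text{for all }q\in\mathcal X^*.
$$

For distinct boundary points $p,q$, adding the two corresponding inequalities gives $\langle v_p-v_q,p-q\rangle\ge2\bar\mu\|p-q\|$, so $\|v_p-v_q\|\ge2\bar\mu$. By compactness, the unit sphere contains no infinite family with this separation.

*The case $n\ge2$.* Removing the finite boundary from $\mathbb R^n$ leaves a connected set. This set is the disjoint union of the interior of $\mathcal X^*$ and the nonempty open set $\mathbb R^n\setminus\mathcal X^*$, so the interior is empty. Thus $\mathcal X^*$ is finite and convex, and hence equals $\{x^*\}$. Then $S$ is the closed ball of radius $d_0$ about $x^*$, which contains $x^+$.

*The case $n=1$.* Here $\mathcal X^*$ is a closed interval with possibly infinite endpoints $a\le b$. By symmetry, assume $x>b$. Assumption 1 forces $g>0$, so $x^+=x-h<x\le b+\delta$. If $a=-\infty$, this suffices. Otherwise $h\le d_0\le\delta+b-a$, so $x^+>b-h\ge a-\delta$. In both cases $x^+\in S$. ∎
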